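# Learning Shuffle Ideals Under Stationary Sources: A Sharp Threshold at Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A shuffle ideal consists of the strings that contain a given pattern as a subsequence. These languages are learnable from i.i.d. strings and from certain Markovian strings, but are intractable under arbitrary distributions. We determine how much memory a stationary source can have before learning becomes hard. Suppose that the symbol $m$ steps in the past has influence at most $\iota_m$ on the next symbol, with $\iota_m$ nonincreasing, and that conditional symbol probabilities are bounded below. Let $\gamma=\sum_m\iota_m$, and let the learner have access to the probabilities of strings. For every $\gamma<1$, extended shuffle ideals are properly learnable from statistical queries in polynomial time. For every $\gamma>1$, even principal shuffle ideals over ten symbols require $2^{n^{\Omega(1)}}$ queries or tolerance $2^{-n^{\Omega(1)}}$ to learn to constant error. The lower bound is unconditional. For weak memory decaying as $m^{-\alpha}$, the critical exponent is $\alpha=1$.

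## 1 Introduction

Few natural families of regular languages are known to be learnable in the PAC model [16]. Shuffle ideals are a basic test case, since they generate the piecewise testable languages. Angluin et al. [2] showed that they are hard to learn under arbitrary distributions, given cryptographic assumptions, and that principal ideals are learnable under the uniform distribution. Chen [5] extended the positive result to extended ideals under i.i.d. sources. He also treated principal ideals under positive first-order Markov chains, provided that every string length has nonnegligible probability, and he asked how far these restrictions can be relaxed. Recent work on shuffle ideals concerns membership and contrastive queries [12].

Text and biological sequences have long-range dependence, so we study Chen's question for stationary sources of unbounded memory. The classical measure of dependence for such a source is the total influence $\gamma$ of the past on the next symbol. The inequality $\gamma<1$ is the one-sided Dobrushin condition, which gives uniqueness of the stationary law [8] and Gaussian concentration [4]. Our main result is that, for nonincreasing influence bounds and a learner who knows the source, **$\gamma=1$ is the exact boundary between polynomial and exponential complexity of learning shuffle ideals.**

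Below the boundary, no rate of decay is needed. For example, the influences may be of order $1/(m\log^2m)$, or may be spread evenly over the whole example. Unlike the algorithms of [5], ours evaluates probabilities of strings under the source. The lower bound holds against learners with complete knowledge of the source, so the two results concern the same problem.

Supervised learning with dependent coordinates has been studied for Markov random fields [9], and recently for constant-depth circuits in quasipolynomial time [7]. Dagan et al. [6] impose Dobrushin's condition across examples, whereas our examples are independent of one another. Risteski and Vuong [14] prove a computational phase transition for a different task, learning to sample from Ising models.

Several of our ingredients are borrowed. Recovering the pattern one element at a time is the strategy of [2, 5], and importance weighting is standard [15]. Formulas were encoded by subsequences in [2] and by layered planar paths in [1]. The last step of the lower bound is the parity argument of [3, 10]. The new ingredients are a splicing inequality for Dobrushin sources, a proof that stationarity makes every pattern element influential, and a barely supercritical source on which greedy matching evaluates formulas.

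Section 2 gives definitions. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 derives two consequences. Full proofs are in the appendices.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of size $s$, and write $x[i,j]=x_i\cdots x_j$.

**Definition 1 (Shuffle ideal)** *An augmented string is a sequence $U=U_1\cdots U_L$ of nonempty subsets of $\Sigma$. Its extended shuffle ideal is $\Sigma^*U_1\Sigma^*\cdots U_L\Sigma^*$, and $U\sqsubseteq x$ means that $x$ belongs to this ideal. The ideal is principal if every $U_i$ is a singleton.*

The label of $x$ is $y=+1$ if $U\sqsubseteq x$, and $y=-1$ otherwise. Let $I_V(x)$ be the least $t\ge0$ with $V\sqsubseteq x[1,t]$, or $\infty$ if there is none.

A *source* is a stationary process $(X_t)_{t\in\mathbb Z}$ over $\Sigma$. Its kernel $g(a\mid h)$ is the probability of the next symbol given the history $h$, where $h_m$ is the symbol $m$ steps back. We write $D(x)$ for the probability that $X_1\cdots X_{|x|}=x$.

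**Definition 2 (Total influence)** *A source belongs to $\mathcal S(c,\gamma)$ if $g\ge c$ and there are $\iota_1\ge\iota_2\ge\cdots\ge0$ with $\sum_m\iota_m\le\gamma$ such that, for all histories $h,h'$,*
$$\|g(\cdot\mid h)-g(\cdot\mid h')\|_{TV}\le\sum_{m\ge1}\iota_m\mathbb 1\{h_m\ne h'_m\}.$$

For instance, every stationary first-order chain with transition probabilities at least $c$ belongs to $\mathcal S(c,1-sc)$.

**Definition 3 (Statistical query learning [10])** *Examples $x\in\Sigma^n$ have law $D$. A query is a function $\chi(x,y)\in[0,1]$, and the oracle returns $\mathbf E\chi$ within an additive tolerance $\tau$. The learner may also evaluate $D$ on strings of length at most $n$. It must output a hypothesis with error at most $\epsilon$. It is proper if the hypothesis is a shuffle ideal.*

Queries of inverse-polynomial tolerance can be simulated from polynomially many random examples [10].

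## 3 Learning shuffle ideals below the threshold

### 3.1 Statistical query algorithm

Suppose that $V=U[1,\ell]$ has been recovered. The symbol following position $I_V(x)$ affects the label in two ways: it may match $U_{\ell+1}$, and it changes the distribution of everything after it. We remove the second effect by reweighting examples as if the source had restarted.

With the constant $A$ of Lemma 1 below, set
$$\Phi(\delta)=(\delta/e)^A,\qquad \Gamma=\left(\frac1n\,\Phi\Big(\Phi\Big(\frac{c\epsilon}{4n^2}\Big)\Big)\right)^2,\qquad B=\frac1{\Phi(c\Gamma/(8n))}.$$
For $a\in\Sigma$, if $x=paz$ with $|p|=I_V(x)$, define
$$\chi_{V,a}(x,y)=\mathbb 1\{y=+1\}\min\left\{1,\frac{D(p)D(z)}{B\,D(x)}\right\}.$$
For all other $x$, let $\chi_{V,a}=0$.

The algorithm starts with $V$ empty and performs $n$ rounds. In each round it queries every $\chi_{V,a}$ at tolerance $\Gamma/(8B)$. It appends to $V$ the set of symbols whose answers are within $\Gamma/(2B)$ of the largest. Its final candidates are the $n+1$ values taken by $V$, together with the pattern $\Sigma^{n+1}$, which rejects all examples. It estimates their errors within $\epsilon/4$ and returns the best.

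### 3.2 PAC learnability

**Theorem 1** *Fix $c>0$ and $\gamma<1$. Under every source in $\mathcal S(c,\gamma)$, extended shuffle ideals are properly learnable over $\Sigma^n$ with $O(sn)$ statistical queries. The running time and inverse tolerance are at most $(n/\epsilon)^{O_{c,\gamma}(1)}$.*

The proof, in Appendix A, rests on two lemmas. The first compares a string from the source with a concatenation of two independent strings.

**Lemma 1 (Splicing)** *There is $A=A(c,\gamma)\ge1$ such that, for all $i,k$ and all $E\subseteq\Sigma^i\times\Sigma^k$,*
$$\sum_{(p,z)\in E}D(pz)\ \ge\ \Phi\Big(\sum_{(p,z)\in E}D(p)D(z)\Big).$$

The ratio $D(p)D(z)/D(pz)$ can be exponentially large. Lemma 1 shows that it can nevertheless be truncated at a polynomial with little loss. Without truncation, $B\,\mathbf E\chi_{V,a}$ would equal
$$S_V(a)=\sum_{t<n}\ \sum_{\substack{p\in\Sigma^t\\ I_V(p)=t}}\ \sum_{z\in\Sigma^{n-t-1}}D(p)D(z)\,\mathbb 1\{U\sqsubseteq paz\}.$$

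**Lemma 2 (Gap)** *Suppose both labels have probability at least $\epsilon/2$, and let $V=U[1,\ell]$ with $\ell<L$. Then $S_V$ is constant on $U_{\ell+1}$ and is smaller by at least $\Gamma$ outside $U_{\ell+1}$.*

The corresponding bound in [5] comes from strong unimodality of a sum of independent waiting times, which is unavailable here. We instead find one influential pattern element by a hybrid argument. Stationarity and splicing then transfer its influence to all the others.

## 4 Learning principal shuffle ideals above the threshold

**Theorem 2** *Fix $\gamma>1$. There is $\beta>0$ such that, for infinitely many $n$, some source in $\mathcal S(1/17,\gamma)$ over ten symbols has the following property. Every statistical query algorithm that learns principal shuffle ideals over $\Sigma^n$ to error $1/20$, with success probability $2/3$, uses at least $2^{n^\beta}$ queries or a tolerance below $2^{-n^\beta}$. This holds for improper, computationally unbounded algorithms that know the source.*

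The theorem follows from a simulation of arbitrary formulas. Here formulas have AND and OR gates of fan-in two, with literals at the leaves.

**Lemma 3 (Simulation)** *Fix $\gamma>1$ and $C\ge1$. For all large $r$ there are a length $r\le n\le r^{O(1)}$, a source in $\mathcal S(1/17,\gamma)$ over ten symbols, and functions $\xi\in\{\pm1\}^r$ and $Y_0\in\{-1,0,1\}$ of its sample path with the following properties. Write $E=\{Y_0=0\}$.*

1. *$\Pr[E]\ge1/6$, and $\Pr[E,\ \xi=\xi_0]\le2^{-\Omega(r)}$ for every $\xi_0$.*
2. *For every formula $F:\{\pm1\}^r\to\{\pm1\}$ of depth at most $C\log_2r$, some principal ideal gives $X_1\cdots X_n$ the label $Y_0+\mathbb 1_EF(\xi)$, except with probability $2^{-\Omega(r)}$.*

The source spends influence $1-\eta$ on copying its recent past, which amplifies slow fluctuations by $1/\eta$. A small additional influence then suffices to turn these fluctuations into a clock and $r$ slowly changing bits. The source broadcasts them as faint periodic biases. These biases steer the greedy matching through a program for $F$.

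Stationarity is the main obstacle. An example may begin at any phase of the clock, or while a bit is changing. Such examples have inverse-polynomial probability, so their labels must not reveal the program. We add an alarm that handles changing bits, and we synchronize the matching at both ends of the pattern. Appendix B gives the construction.

## 5 Power-law memory and general learners

**Corollary 1** *Consider sources with $g\ge1/17$ and influence bounds $\iota_m=a\,m^{-\alpha}$. If $\alpha>1$ and $a\sum_m m^{-\alpha}<1$, the conclusion of Theorem 1 holds. If $0<\alpha<1$, the conclusion of Theorem 2 holds for every $a>0$.*

**Corollary 2** *Assume that some pseudorandom function family, secure against polynomial-size circuits, has formulas of logarithmic depth (see [13]). For $\gamma>1$, no polynomial-time algorithm PAC learns principal shuffle ideals from random examples under all sources in $\mathcal S(1/17,\gamma)$. This holds even if it is told the probabilities of all substrings of its examples.*

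Those probabilities are the only information about the source that the algorithm of Section 3 uses, apart from $c$ and $\gamma$. Under this assumption, the threshold is therefore the same for general efficient learners with that access. Both corollaries are proved in Appendix C.

## 6 Discussion

For known stationary sources with nonincreasing influence bounds, the complexity of learning shuffle ideals changes at total influence one. We have not settled the case $\gamma=1$. The exponent in Theorem 1 grows as $\gamma$ approaches one, and the source in Theorem 2 depends on $n$.

Monotonicity of $\iota_m$ is used only to bound $\sum_m m\iota_m^2$, and we do not know whether that bound can be dispensed with. It also remains open whether the entire subcritical range is learnable without access to string probabilities, and whether the lower bound holds over two symbols.

## A Proof of Theorem 1

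Fix a source in $\mathcal S(c,\gamma)$ with $\gamma<1$. The first lemma is a form of known concentration results [4, 11]. We include the argument.

**Lemma 4** *Suppose $|F(h)-F(h')|\le\sum_m d_m\mathbb 1\{h_m\ne h'_m\}$, where $0<\sum_m d_m<\infty$. Put $v=\|d\|_2^2/(1-\gamma)^2$. For a stationary history, $\mathbf E\exp((F-\mathbf EF)^2/v)\le\sqrt2$.*

**Proof** Let $u_0=1$ and $u_j=\sum_{m=1}^j\iota_mu_{j-m}$, so that $\sum_ju_j\le1/(1-\gamma)$. Continue two histories using a maximal coupling at each step. If they differ only in their latest symbol, induction bounds the probability of disagreement $j$ steps later by $u_j$. For arbitrary histories, the bound is $\sum_{i=1}^ju_{j-i}\sum_{m\ge i}\iota_m$, which tends to zero.

It follows that $F-\mathbf EF$ is the sum of the martingale differences obtained by revealing $\ldots,h_2,h_1$ in this order. The difference for $h_m$ has conditional range at most $\sum_{j<m}u_jd_{m-j}$. By Young's inequality, the squares of these ranges sum to at most $v$. Hoeffding's lemma gives $\mathbf Ee^{\lambda(F-\mathbf EF)}\le e^{\lambda^2v/8}$. Average this over a centered Gaussian $\lambda$ of variance $2/v$. ∎

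Let $J$ be the joint law of a history $h$ and the next $k$ symbols $z$. For a finite string $z'$, let $hz'$ be the history extended by $z'$, and define
$$\nu(a\mid z')=\mathbf E_h\,g(a\mid hz').$$
These conditional probabilities define a law $\nu$ on $\Sigma^k$. Let $\Pi$ be the law under which $h$ is stationary and $z\sim\nu$ is independent of $h$. We write $\mathrm{KL}$ for relative entropy.

**Lemma 5** *There is $C_0=C_0(c,\gamma)$, independent of $k$, such that for every law $Q$ of $(h,z)$, the quantities $1+\mathrm{KL}(Q\|J)$ and $1+\mathrm{KL}(Q\|\Pi)$ are within a factor $C_0$.*

**Proof** Let $a_j$ and $b_j$ be the divergences of $Q$ from $\Pi$ and from $J$, respectively, restricted to $(h,z[1,j])$. Then $a_0=b_0$, and we may assume this value is finite. Put
$$v_j=(1-\gamma)^{-2}\sum_{m\ge j}\iota_m^2.$$
Monotonicity gives $m\iota_m\le\gamma$, and hence
$$\sum_jv_j=(1-\gamma)^{-2}\sum_m m\iota_m^2\le(1-\gamma)^{-2}.\tag{1}$$

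For fixed $z'\in\Sigma^{j-1}$, Lemma 4 applies to $h\mapsto g(a\mid hz')$ with $v=v_j$. Under $\Pi$, the history is independent of $z'=z[1,j-1]$. The entropy inequality $\mathbf E_QY\le\mathrm{KL}(Q\|\Pi)+\log\mathbf E_\Pi e^Y$ therefore gives
$$\mathbf E_Q\|g(\cdot\mid hz')-\nu(\cdot\mid z')\|_2^2\le s\,v_j(a_{j-1}+1).$$
This is also true when $v_j=0$.

For distributions $q,p,p'$ on $\Sigma$ with $p'\ge c$, the $\chi^2$ bound and Pinsker's inequality give
$$\mathrm{KL}(q\|p')\le\tfrac1c\|q-p'\|_2^2\le\tfrac4c\big(\mathrm{KL}(q\|p)+\|p-p'\|_2^2\big).$$
Apply this in both directions to the two kernels, and put $e_j=4sv_j/c$. The chain rule yields
$$a_j-a_{j-1}\le\tfrac4c(b_j-b_{j-1})+e_j(a_{j-1}+1),$$
$$b_j-b_{j-1}\le\tfrac4c(a_j-a_{j-1})+e_j(a_{j-1}+1).$$
By (1) and $s\le1/c$, the sum $e_*=\sum_je_j$ is bounded in terms of $c$ and $\gamma$. Both sequences are nondecreasing. Iterating the first inequality gives $a_k+1\le(4/c)\exp(e_*)(b_k+1)$. Summing the second gives $b_k+1\le(4/c+e_*)(a_k+1)$. ∎

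**Proof of Lemma 1** Regard $E$ as an event about $(h,z)$, with $p$ the last $i$ symbols of $h$. Let $\delta>0$ be its probability under the product of the two marginals of $J$. Let $Q$ be that product law conditioned on $E$, and let $Q_z$ be its marginal on $z$. With $\lambda=\log(1/\delta)$, we have $\mathrm{KL}(Q_z\|D)\le\lambda$.

Define $Q'$ by drawing $z\sim Q_z$ and then $h\sim J(\cdot\mid z)$. Then $\mathrm{KL}(Q'\|J)\le\lambda$, so Lemma 5 gives
$$\mathrm{KL}(Q_z\|\nu)\le\mathrm{KL}(Q'\|\Pi)\le C_0(\lambda+1).$$
Consequently,
$$1+\mathrm{KL}(Q\|\Pi)=1+\lambda+\mathrm{KL}(Q_z\|\nu)-\mathrm{KL}(Q_z\|D)\le(C_0+1)(\lambda+1).$$
A second use of Lemma 5 gives $\mathrm{KL}(Q\|J)\le A(\lambda+1)$ with $A=C_0(C_0+1)$. Since $Q(E)=1$, we conclude that $J(E)\ge\exp(-\mathrm{KL}(Q\|J))\ge(\delta/e)^A$. ∎

**Proof of Lemma 2** Abbreviate $I_{U[1,k]}$ to $I_k$. For $k<L$, define
$$C_k(j)=\{z\in\Sigma^j:U[k+2,L]\sqsubseteq z,\ U[k+1,L]\not\sqsubseteq z\},$$
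$$F_k(j)=\{z\in\Sigma^j:I_{U[k+1,L]}(z)=j\}.$$
The value $S_V(a)$ depends only on whether $a\in U_{\ell+1}$. The difference between the two cases is
$$G_\ell=\sum_{t<n}\Pr[I_\ell=t]\,D(C_\ell(n-t-1)).$$

By stationarity, deleting the first symbol of a random string reduces its probability of containing a pattern by the same amount as deleting the last. For the pattern $U[k+1,L]$, this says
$$D(F_k(j))=D\big(U_{k+1}\,C_k(j-1)\big).$$
Lemma 1 now gives
$$\Phi\big(c\,D(C_k(j-1))\big)\le D(F_k(j))\le D(C_k(j-1)).\tag{2}$$

Draw independent examples $x,x'$. With probability at least $\epsilon/4$, the first is positive and the second negative. In that case, at some $i$, the hybrids $x[1,i]\,x'[i+1,n]$ change from negative to positive. If greedy matching consumes exactly $k$ pattern elements on $x[1,i-1]$, then $x'[i+1,n]\in C_k(n-i)$.

Since $L\le n$, there are at most $n^2$ pairs $(i,k)$. For one of them,
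$$D(H)\,D(C_k(n-i))\ge\epsilon/(4n^2),$$
where $H\subseteq\Sigma^{i-1}$ is the set of prefixes on which exactly $k$ elements are consumed. Every string in $H\,F_k(n-i+1)$ has $I_L=n$. Use Lemma 1, (2), and the inequality $t\Phi(\delta)\ge\Phi(t\delta)$ for $t\le1$ to obtain
$$\Pr[I_L=n]\ge\pi:=\Phi\big(\Phi(c\epsilon/(4n^2))\big).$$

For the given $\ell$, some $t<n$ therefore has $\Pr[I_\ell=t,\ I_L=n]\ge\pi/n$. Both $\Pr[I_\ell=t]$ and, by stationarity, $D(F_\ell(n-t))$ are at least $\pi/n$. By (2), $G_\ell\ge(\pi/n)^2=\Gamma$. ∎

**Proof of Theorem 1** Fix $t<n$ and $a\in\Sigma$. Consider the pairs $(p,z)\in\Sigma^t\times\Sigma^{n-t-1}$ with $D(p)D(z)>B\,D(paz)$, and let $\delta$ be their total product mass. The corresponding strings $paz$ have total probability at most $1/B$. Since $D(pa)\ge cD(p)$, Lemma 1 bounds the same probability below by $\Phi(c\delta)$. Hence $\delta\le\Gamma/(8n)$. Summing over $t$ gives
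$$0\le S_V(a)-B\,\mathbf E\chi_{V,a}\le\Gamma/8.$$
Thus $B$ times the oracle's answer lies in $[S_V(a)-\Gamma/4,\ S_V(a)+\Gamma/8]$.

Suppose both labels have probability at least $\epsilon/2$, and $V=U[1,\ell]$ with $\ell<L$. By Lemma 2, the scaled answers for $U_{\ell+1}$ are within $3\Gamma/8$ of the maximum, and all others are at least $5\Gamma/8$ below it. By induction, $U$ is among the candidates.

If one label has probability below $\epsilon/2$, a constant candidate has error at most $\epsilon/2$. In either case the final selection has error at most $\epsilon$. The resource bounds follow from the definitions of $\Gamma$ and $B$. ∎

## B Proof of Theorem 2

Throughout, $r$ is large, and *polynomial* means at most $r^{O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $2^{-\Omega(r)}$. We use the Azuma–Hoeffding inequality in the following form. If martingale differences $\zeta_j$ have conditional range at most $2$ and the real weights $d_j$ are fixed, then
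$$\Pr\Big[\Big|\sum_jd_j\zeta_j\Big|>t\Big]\le2\exp\big(-t^2/(2\|d\|_2^2)\big).$$

### B.1 Formulas as programs

Number the literals of $\xi$ by $1,\dots,2r$, and let literal $0$ be always true. A *program* has states $-1,0,\dots,w$ and starts at $0$. An instruction $(i,k,k')$, with $|k-k'|=1$, changes state $k$ to $k'$ if literal $i$ is true. Otherwise it does nothing. The next lemma is a standard stack simulation.

**Lemma 6** *There are polynomial $w\ge4$ and $T$ such that every formula $F$ of depth at most $C\log_2r$ has a program with exactly $T$ instructions that ends in state $F(\xi)$.*

**Proof** Any nondecreasing map on a set of states is a composition of $O(w^2)$ unit moves. First move the states that must rise, from highest to lowest. Then move those that must fall, from lowest to highest. The whole map can be made conditional on one literal.

Evaluate $F$ in postorder, storing the stack in the binary digits of the state, with the top of the stack least significant. To push a literal, apply $k\mapsto2k$, and then apply $2k\mapsto2k+1$ if the literal is true. A gate maps $4k+2a+b$ to $2k+(a\wedge b)$ or to $2k+(a\vee b)$. Finally, map $0$ to $-1$ and fix $1$. All these maps are nondecreasing, and the stack has logarithmic height. Pad with copies of $(0,w,w-1)$. ∎

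### B.2 The source

**Scales.** Put $N=(2r+1)rw$. The integer $R$ will be chosen last, as a sufficiently large polynomial multiple of $r^2TN$. Define
$$P=NR,\qquad\Lambda=\frac{R^2}{r^2T},\qquad b=\frac{12P^2}{R\Lambda},$$
$$L=(2r+1)rR^2+(2r+T)\Lambda,\qquad n=16L.$$
Both $\Lambda$ and $n$ are multiples of $P$. The quantities $bR$ and $n/R^2\le48r^2$ are polynomial and independent of $R$. Define the periodic pulse and the literal offsets by
$$\psi(t)=\max\{0,\ 1-\operatorname{dist}(t,P\mathbb Z)/R\},\qquad c_i=i\,rwR\quad(0\le i\le2r).$$

**Readout.** Write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and give $\mathbb C^{r+1}$ the maximum norm. For $z_1\ne0$, define $\theta(z)\in[-\frac12,\frac12)$ by $z_1=|z_1|\mathrm e(\theta(z))$. For $1\le k\le r$, put
$$s_k(z)=\operatorname{Re}\big(z_{k+1}\mathrm e(-(k+1)\theta(z))\big),\qquad \xi_k(z)=\operatorname{sign}s_k(z).$$
The rotation $\rho_\theta z=(\mathrm e(k\theta)z_k)_k$ adds $\theta$ to the phase and preserves each $s_k$. Let
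$$\mathcal G=\Big\{z:\ |z_1|\ge r^{-2},\ \ \|z\|\le r,\ \ \min_k|s_k|\ge r^{-2},\ \ \sum_k|s_k|\ge r/3\Big\}.$$
Let $\mathcal G^+$ be its $\varrho$-neighborhood, where $\varrho=r^{-7}$. Both sets are rotation invariant.

Moving a point of $\mathcal G$ by $\varrho$ changes each $s_k$ by $O(r^{-3})$. On $\mathcal G^+$ we therefore have $|s_k|\ge r^{-2}/2$ and $\sum_k|s_k|\ge r/4$. In particular, $\mathrm e(\theta(z))$ and $\xi(z)$ have polynomial Lipschitz constants there. On $\mathcal G^+$, define
$$H_{\rm clock}(z)=\psi(P\theta(z)),\qquad H_{\rm data}(z)=\sum_{i\text{ true in }\xi(z)}\psi(P\theta(z)-c_i).$$
Extend both to $[0,1]$-valued functions on $\mathbb C^{r+1}$ with the same Lipschitz constants, by McShane's extension and truncation. Let $H_{\rm alarm}(z)$ be $4\operatorname{dist}(z,\mathcal G)/\varrho-1$, truncated to $[0,1]$. These three functions have a common polynomial Lipschitz bound $K$, independent of $R$.

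**Remaining parameters.** Set
$$\Delta=\min\Big\{\frac\varrho8,\frac R{4nbK}\Big\},\qquad W=n\Big\lceil\frac{r^2}{\Delta^2}\Big\rceil,\qquad \eta=\min\Big\{1,\frac{\gamma-1}{r^2Kb\sqrt W}\Big\}.$$
Let $\lambda$ be a sufficiently small inverse polynomial, fixed in Lemma 7, and put $M=\lceil2r/(\eta\lambda)^2\rceil$. The quantities $1/\Delta$, $W/R^2$, $1/\eta$, $1/\lambda$ and $M$ are all polynomial and independent of $R$.

**The process.** The alphabet has two *amplifier* symbols $\pm1$ and eight *ordinary* symbols $(\kappa,\sigma)$, where $\kappa\in\{\text{clock},\text{data},\text{alarm},\text{fair}\}$ and $\sigma=\pm1$. Let $a_t=X_t$ for an amplifier symbol, and $a_t=0$ otherwise.

Let $\bar a_t$ be the mean of $a_{t-1},\dots,a_{t-M}$. Let $\mu_t$ be $1-\eta$ times the truncation of $\bar a_t$ to $[-\lambda,\lambda]$. Define
$$z_k(t)=\frac\eta{\sqrt W}\sum_{j=1}^Wa_{t-j}\,\mathrm e(kj/P),\qquad 1\le k\le r+1,$$
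and the biases
$$\beta_t^{\rm clock}=bH_{\rm clock}(z(t)),\qquad \beta_t^{\rm data}=bH_{\rm data}(z(t)),$$
$$\beta_t^{\rm alarm}=-r^2bH_{\rm alarm}(z(t)),\qquad\beta_t^{\rm fair}=0.$$
Given the past, the next symbol has distribution
$$\Pr[X_t=\pm1]=\frac{1\pm2\mu_t}4,\qquad\Pr[X_t=(\kappa,\sigma)]=\frac{1+\sigma\beta_t^\kappa}{16}.$$
All these probabilities exceed $1/17$. The kernel has finite memory, and we take its unique stationary law.

Changing one past symbol changes $\mu_t$ by at most $2(1-\eta)/M$ and $z(t)$ by at most $2\eta/\sqrt W$. Definition 2 therefore holds with
$$\iota_m=\frac{1-\eta}M\mathbb 1\{m\le M\}+\frac{r^2Kb\eta}{\sqrt W}\mathbb 1\{m\le W\}.\tag{3}$$
This sequence is nonincreasing and has sum at most $\gamma$.

The process $(a_t)$ evolves autonomously. Conditionally on all of it, the symbols $X_t$ are independent. The variables $o_t=2\cdot\mathbb 1\{a_t=0\}$ are i.i.d. with mean one.

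**Lemma 7** *There is an event $\mathcal A$, depending only on $(a_t)$ and holding w.o.p., on which*
$$\|z(t)-\rho_{t/P}z(0)\|\le\Delta,\qquad\Big|\sum_{j\in I}(o_j-1)\Big|\le\sqrt{2r|I|}\tag{4}$$
*for all $1\le t\le n$ and all intervals $I\subseteq[1,n]$. Moreover,*
$$\Pr\big[\operatorname{dist}(z(0),\mathcal G)\le\varrho/8,\ |\theta(z(0))|\le1/7\big]\ge1/5,\tag{5}$$
$$\Pr\big[\mathcal A,\ z(0)\in\mathcal G^+,\ \xi(z(0))=\xi_0\big]\le2^{-\Omega(r)}\quad\text{for every }\xi_0.\tag{6}$$

**Proof** Let $\zeta_t=a_t-\mu_t$ and
$$\hat z_k(t)=W^{-1/2}\sum_{j=1}^W\zeta_{t-j}\,\mathrm e(kj/P).$$
W.o.p., every average of $M$ consecutive $\zeta_j$ within $[-W-M,n]$ has magnitude at most $\eta\lambda$. Since $|\mu_j|\le(1-\eta)\lambda$, it follows that $|\bar a_t|\le\lambda$ on $[-W,n]$. No truncation occurs there, so $\zeta_t=a_t-(1-\eta)\bar a_t$.

Substitute this identity into $\hat z_k(t)$. Shifting the Fourier sum by $i\le M$ places multiplies it by $\mathrm e(-ki/P)=1+O(rM/P)$, up to $2M$ boundary terms. Hence
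$$\hat z_k(t)=\big(1+O(rM/(\eta P))\big)z_k(t)+O(M/\sqrt W).$$
W.o.p., $\|\hat z(t)\|=O(\sqrt r)$ for all $0\le t\le n$. Choosing $R$ large gives $\|z(t)-\hat z(t)\|\le\Delta/4$ on this range.

Each coordinate of $\hat z(t)-\rho_{t/P}\hat z(0)$ is a sum of at most $2n$ martingale differences with weights of modulus $W^{-1/2}$. W.o.p. its magnitude is $O(\sqrt{rn/W})\le\Delta/2$. The bound on the $o_j$ is Hoeffding's inequality. Let $\mathcal A$ be the intersection of these events. This proves (4).

For (5), replace the $\zeta_j$ in $\hat z(0)$ by independent centered Gaussians of variance $1/2$. Since $P$ divides $W$, the real and imaginary parts of the coordinates become independent Gaussians of variance $1/4$. The phase is uniform, and the $s_k$ are independent with $\mathbf E|s_k|=1/\sqrt{2\pi}>1/3$. Thus $\mathcal G_0=\{z\in\mathcal G:|\theta(z)|\le1/8\}$ has Gaussian probability $1/4-o(1)$.

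By mollification, choose a $[0,1]$-valued function that equals one on $\mathcal G_0$, vanishes beyond distance $\varrho/16$, and has polynomially bounded derivatives through order three. Following Lindeberg, replace the $\zeta_j$ one at a time, latest first. The conditional means agree, and the conditional variances differ by at most $\lambda^2$. Taylor's theorem bounds the total change in expectation by $r^{O(1)}(\lambda^2+W^{-1/2})$. This is $o(1)$ for small $\lambda$ and large $R$. Together with $\|z(0)-\hat z(0)\|\le\Delta/4$, it proves (5).

On the event in (6), some $\theta$ in a fixed grid of polynomial size satisfies
$$\sum_{k=1}^r\xi_{0,k}\operatorname{Re}\big(\hat z_{k+1}(0)\mathrm e(-(k+1)\theta)\big)\ge r/5.$$
For fixed $\theta$, this is a weighted sum of the $\zeta_j$ whose squared weights total $r/2$. It has the required size with probability at most $2e^{-r/25}$. A union bound over the grid proves (6). ∎

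### B.3 The pattern

A *basin* of a function $v:\mathbb R\to\{\pm1\}$ is an open interval with a marked center, such that $v=+1$ to the left of the center and $v=-1$ to its right. We use four kinds of blocks. In their definitions, $q$ is a position in the complete pattern.

- An *alarm block* consists of $rR^2$ copies of $(\text{alarm},+1)$.
- A *free block* consists of $rR^2$ copies of $(\text{fair},+1)$.
- A *clock block* has length $\Lambda$, with symbol $(\text{clock},v(16q))$ at position $q$. Here $v$ has basins of radius $P/2$ centered at the multiples of $P$. A *negated* clock block uses $-v$.
- An *instruction block* for $(i,k,k')$ has length $\Lambda$. Its symbol is $(\text{data},v(16q-c_i))$ if $\operatorname{dist}(16q-c_i,P\mathbb Z)<rwR/2$, and $(\text{fair},+1)$ otherwise. To define this $P$-periodic $v$, give each state $l$ a basin of radius $20R$ centered at $40Rl$. Merge the intervals of $k$ and $k'$ into one basin centered at $40Rk'$. Set $v=+1$ wherever it is still undefined.

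The pattern $u_F$ is the concatenation of four parts:

1. one alarm block;
2. the *preamble*, which is $r$ repetitions of a free block followed by a clock block;
3. the $T$ instruction blocks of the program for $F$;
4. the *tail*, which is $r$ repetitions of a negated clock block followed by a free block.

Its length is $L$, and only the third part depends on $F$.

**Proof of Lemma 3** Condition on a sequence $(a_t)$ in $\mathcal A$. If $z(0)\in\mathcal G^+$, put $\varphi=P\theta(z(0))$ and $\xi=\xi(z(0))$. Otherwise choose them arbitrarily.

*Two scans.* The forward scan greedily matches the first three parts from the left. The backward scan greedily matches the tail from the right. A position $(q,t)$ of either scan is a cut after $q$ pattern symbols and $t$ input symbols. Its *lag* is
$$y=16q-t-\varphi.$$
The scans start at $(0,0)$ and $(L,n)$, both with lag $-\varphi$. They end at the same $q$. If both finish, the example is positive exactly when the final forward lag is at least the final backward lag.

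Comparing $X_t$ with $(\kappa,\sigma)$ changes the forward lag by $16\cdot\mathbb 1\{\text{match}\}-1$. The conditional mean of this change is
$$(o_t-1)+o_t\sigma\beta_t^\kappa.$$
For the backward scan, the signs are reversed. Call the second term the *drift*, and the rest of the change the *noise*.

The symbols are conditionally independent, so Azuma–Hoeffding applies in both directions. Together with (4), it shows that w.o.p. the noise over any $k$ consecutive steps is $O(\sqrt{rk})$. Assume this from now on. The drift per step is $O(r^2b)=o(1)$, so a block of length $l$ takes between $l$ and $17l$ steps. Each scan has $(1/2+o(1))L$ symbols to match, and therefore finishes.

*The alarm.* Suppose $\operatorname{dist}(z(0),\mathcal G)\ge3\varrho/4$. By (4), $H_{\rm alarm}=1$ throughout the example. Continue the forward scan into the tail, where the same noise bound holds w.o.p. Completing the pattern by time $n=16L$ would require a nonnegative total change in lag. The change is at most
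$$-\tfrac12r^3bR^2+2bn+O(\sqrt{rn})<0.$$
Thus the label is $-1$.

From now on suppose $\operatorname{dist}(z(0),\mathcal G)<3\varrho/4$. By (4), the clock and data biases are within $bK\Delta$ of their *ideal* values
$$b\,\psi(t+\varphi)\qquad\text{and}\qquad b\sum_{i\text{ true in }\xi}\psi(t+\varphi-c_i).$$
Using the ideal values changes the total drift by at most $2nbK\Delta\le R/2$. The noise over at most $17T\Lambda$ steps is $O(R/\sqrt r)$. Consequently:

$(*)$ On any interval within a clock block, or within the third part, the change in lag differs from the sum of the ideal drifts by at most $R$.

A free block changes the lag by $O(rR)\le P/16$. The same holds for the alarm block if $H_{\rm alarm}=0$ throughout.

*One block.* Call a block *active* if it is a clock block, a negated clock block read backward, or an instruction block whose literal is true. We claim that if the lag starts an active block inside a basin, at least $5R$ from its endpoints, then it stays in that basin and finishes within $4R$ of the center.

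When a pulse with offset $c_i$ is present, the pattern position $q$ being compared satisfies
$$16q-c_i\equiv y+d\pmod P,\qquad |d|\le R+15<2R.$$
For the clock, take offset zero. In an instruction block, a lag in any basin is within $40R(w+1)\le rwR/4$ of $P\mathbb Z$. The block's own pulse therefore meets data symbols, and the pulses of all other literals meet fair symbols.

It follows that the ideal drift points toward the center whenever the lag is at least $2R$ from the center and from both endpoints. By (4), each complete pulse then contributes at least $bR/3$. The block lasts for at least $\Lambda/(2P)$ complete pulses, whose total contribution would be at least $2P$. By $(*)$, the lag must come within $2R$ of the center, and before that it can retreat by at most $R$. Applying $(*)$ to each later excursion from this neighborhood bounds the distance by $3R+15\le4R$. This proves the claim.

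In an instruction block whose literal is false, the same observation shows that the ideal drift is zero while the lag stays in these basins.

*Synchronization.* Call a free block *successful* if it leaves the lag at least $5R$ from $P/2+P\mathbb Z$. Given the scan so far, the number of ordinary symbols needed to finish the block is a sum of $rR^2$ independent geometric variables of parameter $1/8$. Every particular duration thus has probability $O(1/(\sqrt rR))$.

Among displacements of magnitude at most $P/16$, at most $10R+1$ are unsuccessful. Such a displacement has conditional probability at most $1/2$. Hence w.o.p. one of the $r$ free blocks in the preamble succeeds.

The next clock block brings the lag within $4R$ of a multiple of $P$. Every subsequent round returns it to the same neighborhood. Let $jP$ be the multiple of $P$ nearest to the lag at the end of the preamble. The same argument shows that the backward scan finishes within $4R$ of a multiple $j'P$. **The integers $j$ and $j'$ do not depend on $F$.**

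*The program.* By the claim about one block, each active instruction leaves the lag within $4R$ of $jP+40Rk$, where $k$ is the new program state. By $(*)$, any run of inactive instructions adds an error of at most $R$. The next active block therefore starts at least $15R$ from the endpoints of its basin, and the induction continues. The forward scan ends within $5R$ of $jP+40R\,F(\xi)$.

Comparing the two final lags, the label is $+1$ if $j>j'$, is $-1$ if $j<j'$, and is $F(\xi)$ if $j=j'$.

Define $Y_0=-1$ if $\mathcal A$ fails, if $\operatorname{dist}(z(0),\mathcal G)\ge3\varrho/4$, or if the preamble or tail is not completed by its scan. Otherwise let $Y_0=\operatorname{sign}(j-j')$. We have proved property 2.

On the intersection of $\mathcal A$ with the event in (5), the alarm is zero throughout and $|\varphi|\le P/7$. W.o.p., both scans then enter their first clock block with lag at most $P/7+P/8$ in magnitude, so $j=j'=0$. Hence $\Pr[E]\ge1/6$. The remaining part of property 1 follows from (6). ∎

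### B.4 The query bound

**Proof of Theorem 2** Each parity $F_S(\xi)=\prod_{i\in S}\xi_i$ has a formula of depth at most $2\lceil\log_2r\rceil$. Apply Lemma 3 with $C=3$, and choose $S\subseteq\{1,\dots,r\}$ uniformly. For every function $G(x)\in[-1,1]$, Parseval's identity gives
$$\mathbf E_S\big(\mathbf E[G\,\mathbb 1_EF_S(\xi)]\big)^2=\sum_{\xi_0}\big(\mathbf E[G\,\mathbb 1_E\mathbb 1\{\xi=\xi_0\}]\big)^2\le\max_{\xi_0}\Pr[E,\xi=\xi_0]\le2^{-\Omega(r)}.\tag{7}$$

Write a query as $G_0(x)+yG_1(x)$, where $y$ is the label. Answer it with $\mathbf E[G_0+Y_0G_1]$, which does not depend on $S$. By Lemma 3, (7), and Markov's inequality, there is $c_1>0$ such that this answer is accurate within $2^{-c_1r}$ for all but a $2^{-c_1r}$ fraction of the sets $S$.

Fix the learner's random choices. These answers determine all its queries and its final hypothesis $G$. If it makes at most $2^{c_1r/2}$ queries, each of tolerance at least $2^{-c_1r}$, then all the answers are valid for a $1-o(1)$ fraction of $S$. By (7) again, for a $1-o(1)$ fraction of $S$ the error is at least
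$$\tfrac12\Pr[E]-\tfrac12\mathbf E[G\,\mathbb 1_EF_S(\xi)]-o(1)\ge\tfrac1{12}-o(1)>\tfrac1{20}.$$
Averaging over the random choices gives a target on which the learner succeeds with probability $o(1)$. Since $r=n^{\Omega(1)}$, the theorem follows. ∎

## C Proofs from Section 5

**Proof of Corollary 1** The first assertion is a case of Theorem 1. For the second, use the construction with $\eta=1$. Then $\mu_t=0$ and $z=\hat z$, and the analysis is unchanged. By (3), the influences vanish beyond $W$ and are otherwise at most $r^2Kb\sqrt W/W$. The numerator $r^2Kb\sqrt W$ is polynomial and independent of $R$, whereas $W\ge R^2$. For a sufficiently large polynomial $R$, the influences are at most $aW^{-\alpha}\le am^{-\alpha}$ for all $m\le W$. ∎

**Proof of Corollary 2** Apply Lemma 3 with the depth bound of the pseudorandom family. Given oracle access to a function $F$, label training examples and one test example by $Y_0+\mathbb 1_EF(\xi)$. Run the learner with error $1/20$ and confidence $0.99$, and check its prediction on the test example.

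If $F$ is from the pseudorandom family, all labels agree w.o.p. with a principal ideal. The prediction is then wrong with probability at most $0.06+o(1)$. If $F$ is uniformly random, then with probability at least $1/6-o(1)$ the test example lies in $E$ and has a previously unseen $\xi$. The prediction is then wrong with overall probability at least $1/12-o(1)$.

This is a constant distinguishing advantage. The examples, their values of $\xi$ and $Y_0$, and their substring probabilities are independent of $F$. By averaging, they can be fixed as advice to a polynomial-size distinguisher, a contradiction. ∎
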